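# On semi-supervised estimation using mixture models with entire log-densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that predictors come from $K$ classes, and that a large unlabeled sample is available together with a small labeled one. We show that smoothness of the classes can make the unlabeled sample almost as informative as a labeled sample of the same size, without label shift, separation or a parametric model. If the class log-densities are entire functions of finite order and no two differ by a polynomial, then all of them can be estimated from $N$ unlabeled observations at the rate $N^{-1/2+o(1)}$. Labels are needed only to name the components. This holds for every $K$ and every dimension, and covers overlapping mixtures of Gaussian-kernel exponential families. The proof rests on a quantitative form of Borel's theorem on exponentials of entire functions. The result fails if two log-densities differ by a polynomial, or if analyticity is assumed only in a tube of finite width. For the exponential tilt mixture model, we find the minimax exponent as a function of that width.

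## 1 Introduction

Semi-supervised learning (SSL) seeks to improve estimation of the class probabilities $P(y\mid x)$ by using observations of $x$ alone. When this is possible depends on what is assumed about the class distributions. If they belong to an identifiable parametric family, the unlabeled data determine them, and a few labels tell which is which (Castelli and Cover, 1995). If only $P(y\mid x)$ is modeled, the unlabeled data carry no Fisher information about it (Zhang and Oles, 2000).

The exponential tilt mixture (ETM) model specifies a linear log-density ratio between two classes and leaves the baseline distribution free (Anderson, 1979; Qin, 1999; Zhang and Tan, 2020). Tian, Zhang and Tan (2023) showed that its maximum likelihood estimator can improve on logistic regression when the class proportions differ between the labeled and unlabeled data. When the proportions are unknown but equal, there is no gain for the logistic coefficients. They left open what happens if the linear tilt is misspecified. For Hölder class densities under label shift, the rates of Maity, Sun and Banerjee (2022) are attained by using the unlabeled data only for the class proportions.

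Larger gains in nonparametric models have relied on structure that makes the mixture identifiable. Examples are independence within classes (Hall and Zhou, 2003; Allman et al., 2009; Kanamori et al., 2026), symmetry (Bordes et al., 2006), grouped observations (Vandermeulen and Scott, 2019), and separation (Rigollet, 2007; Aragam et al., 2020). Even with separation, estimation can be expensive. For two Gaussian convolutions with separated mixing supports, accuracy $\delta$ requires $(1/\delta)^{\Theta(\log\log(1/\delta))}$ observations (Aragam and Tai, 2023).

In this article, we replace such structure by a smoothness condition on each class. The class proportions in the two samples may be equal or different. There are three findings.

- If the class log-densities are entire of finite order and no two differ by a polynomial, then $\delta^{-2-o(1)}$ unlabeled observations give accuracy $\delta$. The number of labels needed does not depend on $\delta$.
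- Neither condition can be dropped. In particular, analyticity in a tube, however wide, does not identify the classes.
- If the tilt is known to be linear with slope $\beta$, a tube suffices once its half-width exceeds $\pi/|\beta|$.

Table 1 summarizes the rates. To our knowledge, the first finding is the first nearly parametric rate for the components of an infinite-dimensional mixture model defined by smoothness alone.

**Table 1.** Rates for the log-density ratio, with $n$ labeled and $N$ unlabeled observations. Here $\gamma=\max\{0,1-\pi/(a|\beta|)\}$.

| Tilt | Entire of finite order | Analytic in a tube of half-width $a$ |
|---|---|---|
| Unrestricted, truth not a polynomial | $N^{-1/2+o(1)}$ (Proposition 2) | No better than $n^{-1/2}$ (Proposition 3) |
| Unrestricted, truth a polynomial | No better than $\min(n^{-1/2},N^{-\epsilon})$, any $\epsilon>0$ (Proposition 3) | No better than $n^{-1/2}$ (Proposition 3) |
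| Known to be linear | $N^{-1/2+o(1)}$ (Proposition 4) | $\min(n^{-1/2},N^{-\gamma/2+o(1)})$ (Proposition 4) |

Throughout, $|\cdot|$ is the Euclidean norm and $Q_T=[-T,T]^d$. We write $\|g\|_A=\sup_A|g|$, maximized over components if $g$ is a tuple. Positive constants $c$ and $C$ may change from line to line. Proofs are in the Supplementary Material.

## 2 Exponential tilt mixture model and its nonparametric extension

Let $y\in\{0,\ldots,K-1\}$ and $x\in\mathcal X\subset\mathbb R^d$, where $\mathcal X$ has nonempty interior. After an affine change of $x$, assume $Q_3\subset\mathcal X$. The distribution $G_k$ of $x$ given $y=k$ is common to the labeled and unlabeled populations. Let $\rho_{u,k}>0$ be the unknown proportion of class $k$ in the unlabeled population, and write
$$
\rho_{u,k}\,\mathrm dG_k=e^{f_k(x)}\,\mathrm dx\quad\text{on }\mathcal X,\qquad f=(f_0,\ldots,f_{K-1}),\qquad p_f=\sum_k e^{f_k}. \tag{1}
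$$
The class probabilities in that population are $e^{f_k}/p_f$. We call the differences $f_j-f_k$ the *tilts*. The ETM model is the case $K=2$ with a linear tilt.

We observe $N$ independent draws from $p_f$ and, independently, $n_k$ draws from each $G_k$. Put $n=\sum_kn_k$ and $n_{\min}=\min_kn_k$. This is outcome-stratified sampling, and random sampling reduces to it by conditioning on the labels. Statements about probabilities $P_f$ refer only to tuples with $\int_{\mathcal X}p_f=1$.

For an integer $q\ge1$, let $\mathcal E_q$ be the set of entire functions $h$ on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy
$$
|h(z)|\le\exp\{(2+|z|)^q\}.
$$
These sets increase with $q$, and their union consists of all real entire functions of finite order. By Montel's theorem, each is compact under locally uniform convergence, which is the topology used below.

Identifiability of finite mixtures follows from linear independence of the components (Yakowitz and Spragins, 1968). A theorem of Borel (1897) supplies this independence, and so extends the classical result for exponential families (Barndorff-Nielsen, 1965).

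**Lemma 1.** *Let $f$ and $\bar f$ be $K$-tuples of entire functions, real on $\mathbb R^d$, and suppose that no tilt of $f$ is constant. If $p_f=p_{\bar f}$ on a nonempty open subset of $\mathbb R^d$, then $\bar f$ is a permutation of $f$.*

Identification by analytic continuation can be very unstable, and Lemma 1 gives no rate. The rate is the subject of the next two sections.

## 3 Mixture model with unrestricted tilts

### 3.1 Non-polynomial tilts

Call $\mathcal K\subset\mathcal E_q^K$ *admissible* if it is compact and no $f\in\mathcal K$ has a polynomial tilt $f_j-f_k$, $j\ne k$. Any single finite-order tuple with non-polynomial tilts forms an admissible set for some $q$.

An infinite-dimensional example comes from the kernel exponential families of Sriperumbudur et al. (2017). A function $h$ in the reproducing kernel Hilbert space of $\exp\{-|x-x'|^2/(2\sigma^2)\}$ is entire, with $|h(z)|\le\|h\|\exp(|\mathrm{Im}\,z|^2/\sigma^2)$ (Steinwart et al., 2006). Let $f_k=f_*+c_k+h_k$, where $f_*$ is a common unknown quadratic. Suppose that the coefficients of $f_*$, the constants $c_k$ and the norms $\|h_k\|$ are bounded. Suppose also that every $h_j-h_k$ has oscillation at least $\kappa>0$ on $Q_1$. The closure of this family is admissible, because a bounded nonconstant function is not a polynomial. Here the classes overlap everywhere: all class probabilities are bounded away from 0 and 1.

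The main technical step is a quantitative version of Borel's theorem with polynomial coefficients.

**Lemma 2.** *Let $\mathcal K$ be admissible and $\epsilon>0$. There is $D_0$ such that, for all $f\in\mathcal K$, all $D\ge D_0$ and all polynomials $P_k$ of degree at most $D$,*
$$
\Big\|\sum_kP_ke^{f_k}\Big\|_{Q_2}\ge D^{-\epsilon D}\max_k\|P_k\|_{Q_1}.
$$

Functions in $\mathcal E_q$ are approximated by polynomials of degree $D$ with error $D^{-cD}$. The loss $D^{-\epsilon D}$ is therefore an arbitrarily small power of the approximation error.

The proof uses Wronskians, following the classical approach to Borel's theorem (Cartan, 1928; Lang, 1987). Related lower bounds for polynomials on the graph of an entire function are due to Coman and Poletsky (2007). They treat polynomials of degree $D$ in $z$ and one function of finite order, with a loss $\exp\{O(D^2\log D)\}$ along a subsequence of degrees. We need a linear form in several functions of infinite order, with loss $\exp\{o(D\log D)\}$ for all large $D$.

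Let $d_T(f,\bar f)$ be the minimum of $\|f-\bar f\|_{Q_T}$ over permutations of the components of $\bar f$. Lemma 2 implies that the components are an almost Lipschitz function of their mixture.

**Proposition 1.** *Let $\mathcal K\subset\mathcal E_q^K$ be admissible. For every $T\ge2$ and $\theta\in(0,1)$, there is $C$ such that*
$$
d_T(f,\bar f)\le C\,\|p_f-p_{\bar f}\|_{L^1(Q_3)}^{\theta}\qquad\text{for all }f\in\mathcal K,\ \bar f\in\mathcal E_q^K .
$$

No condition is placed on the tilts of $\bar f$. This allows an estimator that knows neither $\mathcal K$ nor $q$. Put $\tau_N=N^{-1/2}(\log N)^{2d+1}$.

1. Let $\psi_1,\psi_2,\ldots$ be the orthonormal tensor Legendre polynomials on $Q_3$ of degree at most $\lceil(\log N)^2\rceil$ in each coordinate. From the unlabeled data, compute $\tilde p=\sum_j\tilde a_j\psi_j$, where $\tilde a_j=N^{-1}\sum_i\psi_j(x_i)1\{x_i\in Q_3\}$.
2. Find the least $\hat q$ for which some $\check f\in\mathcal E_{\hat q}^K$ satisfies $\|p_{\check f}-\tilde p\|_{L^2(Q_3)}<\tau_N$. Take the first such $\check f$ in a fixed dense sequence. If there is no such $\hat q$, set $\check f=0$.
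3. Let $\check g_j=e^{\check f_j}/\int_{Q_1}e^{\check f_j}$. For each class $k$, let $\hat\jmath(k)$ maximize $\sum\log\check g_j(x_i)$ over $j$, where the sum is over the labeled observations of class $k$ in $Q_1$. Set $\hat f_k=\check f_{\hat\jmath(k)}$.

Step 3 is the matching idea of Castelli and Cover (1995) and Dan et al. (2018). The following is our main result.

**Proposition 2.** *For every admissible $\mathcal K$, every $T\ge2$ and every $\epsilon>0$, there are $c,C>0$ such that*
$$
\sup_{f\in\mathcal K}P_f\big(\|\hat f-f\|_{Q_T}>N^{-1/2+\epsilon}\big)\le C\big(N^{-1}+e^{-cn_{\min}}\big).
$$

If $\mathcal X$ is bounded, the same rate follows for the class proportions, for the class densities and class probabilities in supremum norm, and for the excess risk of the plug-in classifier. In the kernel example, the exponent $1/2$ could not be improved by labeling all $N$ observations, because the model contains regular parametric submodels. For the same reason, a supervised estimator cannot beat $n^{-1/2}$. Thus the unlabeled data improve the rate whenever $N\ge n^{1+\eta}$ for some $\eta>0$, provided $n_{\min}\to\infty$.

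### 3.2 Polynomial tilts, or analyticity in a tube

Let $\mathcal A(a,M)$ be the set of functions $h$ that are holomorphic on the tube $\{z:|\mathrm{Im}\,z|<a\}$, real on $\mathbb R^d$, and satisfy $|h(z)|\le M(1+|z|^2)$.

Call a sequence $\delta=\delta_{n,N}\to0$ *unattainable at $f$* in a model if the model contains tuples $f^\delta$ with the following properties:

- $f^\delta$ has the same class proportions as $f$;
- the laws of the whole data under $f$ and $f^\delta$ have total variation distance tending to zero;
- the tilts $f_1-f_0$ and $f_1^\delta-f_0^\delta$ differ by at least $c\delta$ somewhere on $Q_1$.

Every estimator of this tilt then has error at least $c\delta/2$, with probability at least $1/2-o(1)$, under one of the two tuples. This remains true if the class proportions are known.

**Proposition 3.** *(i) Let $f$ be entire of finite order with $f_1-f_0$ a polynomial. There is $q$ such that, for every $\epsilon>0$, every $\delta=o\{\min(n^{-1/2},N^{-\epsilon})\}$ is unattainable at $f$ in $\mathcal E_q^K$.*

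*(ii) Let $f\in\mathcal A(a,M')^K$ and $M'<M$. Then $p_f$ does not identify $f$ in $\mathcal A(a,M)^K$, even locally, and every $\delta=o(n^{-1/2})$ is unattainable at $f$, whatever $N$ is.*

The role of polynomials has a simple explanation. To keep the mixture fixed, a small change $\chi$ in $f_0$ must be offset, to first order, by the change $-\chi e^{f_0-f_1}$ in $f_1$. Both changes can have finite order only if the tilt is a polynomial. So when linearity is not assumed, an exactly linear tilt is a hard case, while a non-polynomial departure from linearity makes the unlabeled data informative.

## 4 Mixture model with a linear tilt

Now let $K=2$ and $\mathcal X=\mathbb R^d$, and assume the ETM model,
$$
f_1(x)-f_0(x)=\alpha+x^{\mathrm T}\beta. \tag{2}
$$
When the two populations have the same class proportions, $(\alpha,\beta)$ are the coefficients of logistic regression in the labeled data. Let $\mathcal M(a,M)$ be the set of pairs in $\mathcal A(a,M)^2$ that satisfy (2). Define $\gamma(\beta)=\max\{0,1-\pi/(a|\beta|)\}$.

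The mixture density $e^{f_0}(1+e^{\alpha+z^{\mathrm T}\beta})$ has complex zeros at distance $\pi/|\beta|$ from $\mathbb R^d$, and the factor $e^{f_0}$ has none. Recovering parameters from such singularities of a sigmoid goes back at least to Fefferman (1994). Exponents of the form $\gamma$ are familiar from analytic continuation in a strip (Trefethen, 2020).

**Proposition 4.** *(i) Let $\mathcal L$ be a set of pairs satisfying (2) that are holomorphic on the tube of half-width $a$, real on $\mathbb R^d$, and uniformly bounded on bounded subsets of the tube. Let $0<\gamma_1<\gamma_0<1$. There is an estimator such that, for all $f\in\mathcal L$ with $\gamma(\beta)\ge\gamma_0$,*
$$
P_f\big(|\hat\alpha-\alpha|+|\hat\beta-\beta|>N^{-\gamma_1/2}\big)\le C\big(N^{-1}+e^{-cn_{\min}}\big).
$$
*(ii) Let $f\in\mathcal M(a,M')$ with $M'<M$, $\beta\ne0$ and $\int|x|^2p_f<\infty$. Let $\gamma(\beta)<\gamma_1<1$. Then every $\delta=o\{\min(n^{-1/2},N^{-\gamma_1/2})\}$ is unattainable at $f$ in $\mathcal M(a,M)$.*

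Part (i) applies to $\mathcal L=\mathcal M(a,M)$. Suppose that $n_0\asymp n_1$ and $N=n^\kappa$. Supervised logistic regression has rate $n^{-1/2}$, so the unlabeled data improve the exponent if and only if $\kappa\gamma(\beta)>1$. They never do so if $a|\beta|\le\pi$.

Part (i) also applies, with $a$ arbitrarily large, to the pairs in $\mathcal E_q^2$ that satisfy (2). For $\beta$ bounded away from zero, this gives the rate $N^{-1/2+\epsilon}$ for every $\epsilon>0$.

These gains require $N$ to be polynomially larger than $n$. They do not conflict with the efficiency results of Tian, Zhang and Tan (2023), where $N/n$ is fixed and $G_0$ is unrestricted.

## 5 Conclusion

For entire log-densities of finite order with non-polynomial tilts, an unlabeled sample determines all the classes at a nearly parametric rate. No label shift is needed, and the logistic model may be wrong. The smoothness assumption is strong, but Proposition 3 shows that it cannot be relaxed to analyticity in a tube.

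The results are asymptotic, with $K$ and $d$ fixed. Their constants come from compactness arguments, the $o(1)$ in the exponent may vanish slowly, and we make no claim about computational cost. It would be useful to determine the exact subpolynomial factor for Gaussian-kernel families, and the dependence of the sample size on $K$ and $d$.

## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66.
- Aragam, B., Dan, C., Xing, E. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* 48.
- Aragam, B. and Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. *COLT*; arXiv:2203.15150.
- Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *J. Math. Anal. Appl.* 12.
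- Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* 34.
- Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Math.* 20.
- Cartan, H. (1928). Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Ann. Sci. École Norm. Sup.* 45.
- Castelli, V. and Cover, T. (1995). On the exponential value of labeled samples. *Pattern Recognit. Lett.* 16.
- Coman, D. and Poletsky, E. (2007). Transcendence measures and algebraic growth of entire functions. *Invent. Math.* 170.
- Dan, C., Leqi, L., Aragam, B., Ravikumar, P. and Xing, E. (2018). Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.
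- Kanamori, T., Hirose, Y. and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
- Lang, S. (1987). *Introduction to Complex Hyperbolic Spaces*. Springer.
- Maity, S., Sun, Y. and Banerjee, M. (2022). Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR* 23.
- Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. *Ann. Statist.* 27.
- Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR* 8.
- Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A. and Kumar, R. (2017). Density estimation in infinite dimensional exponential families. *JMLR* 18.
- Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
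- Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.
- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Yakowitz, S. and Spragins, J. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.
- Zhang, T. and Oles, F. (2000). A probability analysis on the value of unlabeled data for classification problems. *ICML*.
- Zhang, X. and Tan, Z. (2020). Semi-supervised logistic learning based on exponential tilt mixture models. *Stat* 9.

# Supplementary Material

## I Proof of Lemma 1

Borel's theorem states that if $u_1,\ldots,u_s$ are entire functions on $\mathbb C$ and no difference $u_i-u_j$, $i\ne j$, is constant, then $e^{u_1},\ldots,e^{u_s}$ are linearly independent over $\mathbb C$ (Lang, 1987, Chapter VII). The same holds on $\mathbb C^d$, by restriction to a line on which all the differences remain nonconstant.

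By the identity theorem, $\sum_ke^{f_k}-\sum_ke^{\bar f_k}=0$ on $\mathbb C^d$. Group the $2K$ exponents by the relation of having a constant difference. By Borel's theorem, the terms in each group sum to zero. The $f_k$ lie in $K$ different groups, and each of these groups must contain some $\bar f_j$. Hence each contains exactly one, and $e^{f_k}=e^{\bar f_j}$. Both exponents are real on $\mathbb R^d$, so $f_k=\bar f_j$. ∎

## II Technical details for Section 3.1

### II.1 Preparation

Let $I=[-1,1]$. For a function of one complex variable, write $|g|_s=\max_{|t|\le s}|g(t)|$. We use Bernstein's inequality in the form $|P|_s\le(2s+1)^D\|P\|_I$ for polynomials of degree at most $D$.

**Lemma S1.** *For each $K$ there is a constant $A_K$, depending only on $K$, with the following property. Let $m>6q$ and $c_0,C_0>0$. Let $f_1,\ldots,f_K$ be entire on $\mathbb C$, with*
$$
|f_k(t)|\le\exp\{(C_0+|t|)^q\},\qquad |f_j'-f_k'|_s\ge c_0s^m\quad(s\ge1,\ j\ne k).
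$$
*Then, for $D\ge D_0(K,q,m,c_0,C_0)$ and all polynomials $P_k$ of degree at most $D$,*
$$
\Big\|\sum_kP_ke^{f_k}\Big\|_I\ge D^{-A_KD/m}\max_k\|P_k\|_I .
$$

**Lemma S2.** *Consider functions that are holomorphic, with a common bound, on a fixed complex neighborhood of $Q_{T+1}\subset\mathcal X$.*

*(i) For each $\theta\in(0,1)$, every such $F$ satisfies $\|F\|_{Q_T}\le C\|F\|_{L^1(Q_{T+1})}^\theta$.*

*(ii) If the unlabeled density $p$ is such a function and $\tilde p$ is computed as in Step 1 on $Q_{T+1}$, then $P(\|\tilde p-p\|_{L^2(Q_{T+1})}\ge\tau_N)\le C/N$.*

**Lemma S3.** *Let the true $f$ range over a compact set of $K$-tuples of continuous functions on $Q_1$, none with a constant tilt. There are $\delta_0,c>0$ such that, for any fixed $\check f$ with $\|\check f-f\|_{Q_1}\le\delta_0$, Step 3 gives $\hat\jmath(k)=k$ for all $k$ with probability at least $1-K^2e^{-cn_{\min}}$.*

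### II.2 Proof of Lemma 2

Fix an integer $m>\max(6q,A_K/\epsilon)$. For a real unit vector $v$, let $a^{jk}_\ell(f,x,v)$ be the $\ell$th Taylor coefficient at zero of $t\mapsto(f_j-f_k)(x+tv)$. Define
$$
\Phi(f,x)=\sup_v\ \min_{j\ne k}\ \sup_{\ell>m}|a_\ell^{jk}(f,x,v)|.
$$
Each tilt is entire and not a polynomial, so its Taylor series at $x$ has a nonzero homogeneous part of degree greater than $m$. Finitely many nonzero homogeneous polynomials are simultaneously nonzero at some real unit vector. Hence $\Phi>0$ on $\mathcal K\times Q_1$. The coefficients are continuous in $(f,x)$, so $\Phi$ is lower semicontinuous. By compactness, $\Phi>c_0$ for some $c_0>0$.

Given the $P_k$, choose $x\in Q_1$ at which $\max_k|P_k|$ is largest. Choose $v$ for which the minimum in the definition of $\Phi(f,x)$ exceeds $c_0$. For any entire $u=\sum a_\ell t^\ell$, Cauchy's estimate gives $|u'|_s\ge|a_\ell|s^m$ whenever $\ell>m$ and $s\ge1$. The restrictions of the $f_k$ to the line $x+tv$ therefore satisfy the conditions of Lemma S1, with $C_0=2+\sqrt d$. Since $x+tv\in Q_2$ for $t\in I$, that lemma gives the result. ∎

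### II.3 Proof of Proposition 1

By Lemma S2(i), it suffices to prove the inequality with $\|p_f-p_{\bar f}\|_{Q_2}$ on the right. Put $\delta=d_T(f,\bar f)$, which is bounded on $\mathcal K\times\mathcal E_q^K$. By Lemma 1 and compactness, $\|p_f-p_{\bar f}\|_{Q_2}$ is bounded away from zero on $\{\delta\ge\delta_0\}$, for each $\delta_0>0$. So we need only treat small $\delta>0$.

Relabel $\bar f$ so that $\varphi_k=\bar f_k-f_k$ satisfies $\max_k\|\varphi_k\|_{Q_T}=\delta$. Let $P_k$ be the Taylor polynomial of $\varphi_k$ at zero of degree $D$. On the complex ball of radius $R=D^{1/q}-2$, we have $|\varphi_k|\le2e^D$. Cauchy's estimates along lines through the origin give, for large $D$,
$$
\|\varphi_k-P_k\|_{Q_T}\le4e^D(T\sqrt d/R)^D\le D^{-D/(2q)}.
$$
Take the least $D$ with $D^{-D/(2q)}\le\delta^2$. As $\delta\to0$, we have $D\to\infty$, and minimality gives $D^D\le\delta^{-5q}$.

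Fix $\epsilon<1/(10q)$. We have $\max_k\|P_k\|_{Q_T}\ge\delta/2$. Bernstein's inequality along lines through the origin then gives, for small $\delta$,
$$
\max_k\|P_k\|_{Q_1}\ge(2T+1)^{-D}\delta/2\ge D^{-\epsilon D}\delta .
$$
On $Q_2$,
$$
p_{\bar f}-p_f=\sum_ke^{f_k}(e^{\varphi_k}-1)=\sum_kP_ke^{f_k}+O(\delta^2).
$$
By Lemma 2,
$$
\|p_{\bar f}-p_f\|_{Q_2}\ge D^{-2\epsilon D}\delta-C\delta^2\ge\delta^{1+10q\epsilon}-C\delta^2\ge\tfrac12\delta^{1+10q\epsilon}
$$
for small $\delta$. Since $\epsilon$ is arbitrarily small, the result follows. ∎

### II.4 Proof of Proposition 2

Let $\mathcal K\subset\mathcal E_q^K$. By Lemma S2(ii), $\|\tilde p-p_f\|_{L^2(Q_3)}<\tau_N$ with probability at least $1-C/N$. On this event, $\hat q\le q$. Hence $\check f\in\mathcal E_q^K$ and $\|p_{\check f}-p_f\|_{L^2(Q_3)}<2\tau_N$.

Proposition 1, with $\theta$ close to 1, gives $d_T(f,\check f)\le C\tau_N^\theta\le N^{-1/2+\epsilon}$ for large $N$. We may assume $\epsilon<1/2$, so this bound tends to zero. The labeled data are independent of $\check f$. Lemma S3, applied conditionally after relabeling $\check f$, completes the proof. Small values of $N$ are absorbed into $C$. ∎

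### II.5 Proofs of Lemmas S1–S3

**Proof of Lemma S1.** Put
$$
r=D^{3/m},\qquad\Lambda=D\log r .
$$
As $D\to\infty$, we have $r\to\infty$, $D=o(\Lambda)$ and $r^{2q}=o(D)$. All statements below are for sufficiently large $D$. We first record two facts about an entire function $g$.

*(a) If $|g|_{r^2}\le e^{a\Lambda}$ and $\|g\|_I\le e^{-b\Lambda}$, with $a,b\ge0$, then $|g|_{2r}\le e^{(a-b/3)\Lambda}$.*

Apply Hadamard's three-circles theorem to $g\{(w+w^{-1})/2\}$ on $1\le|w|\le r^2$. The inner circle maps onto $I$, and the annulus maps into $|t|\le r^2$. Every $|t|\le2r$ is the image of some $w$ with $1\le|w|\le4r+1\le r^{4/3}$. The inner circle therefore has weight at least $1/3$, which proves (a).

*(b) Fix $a\ge1$. If $|g|_{6r}\le e^{a\Lambda}$ and $\|g\|_I\ge e^{-a\Lambda}$, then for all $s\in[r,2r]$ outside a set of measure at most $r/4$,*
$$
|g(t)|\ge e^{-C_1a\Lambda}\quad\text{and}\quad|g'(t)/g(t)|\le\Lambda^2\qquad\text{on }|t|=s,
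$$
*where $C_1\ge1$ is an absolute constant.*

In this paragraph and the next, $C$ is absolute. Choose $t_0\in I$ with $|g(t_0)|\ge e^{-a\Lambda}$. Let $t_1,\ldots,t_\nu$ be the zeros of $g$ in $|t|\le4r$, with multiplicity. Jensen's formula on $|t-t_0|\le5r$ gives $\nu\le Ca\Lambda$. Write $g=g_1\prod_i\{(t-t_i)/r\}$. Each factor has modulus at least 1 on $|t|=5r$, and at most 5 at $t_0$. Hence $|g_1|_{5r}\le e^{a\Lambda}$ and $|g_1(t_0)|\ge e^{-Ca\Lambda}$. The function $a\Lambda-\log|g_1|$ is nonnegative and harmonic in $|t|<4r$. Harnack's inequality and the gradient estimate give
$$
|g_1|\ge e^{-Ca\Lambda},\qquad|g_1'/g_1|\le Ca\Lambda/r\qquad\text{on }|t|\le2r .
$$

Discard those $s$ for which $|s-|t_i||<r/(16\nu)$ for some $i$. They have measure at most $r/8$. Also discard those for which $\sum_i\log^+(r/|s-|t_i||)>16\nu$. This sum has integral at most $2r\nu$, so they too have measure at most $r/8$. On each remaining circle, $\prod_i|t-t_i|/r\ge e^{-16\nu}$ and $|g'/g|\le(Ca\Lambda+16\nu^2)/r\le\Lambda^2$. This proves (b).

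*Wronskians.* We may delete any zero $P_k$, taking $A_K$ nondecreasing in $K$. Write $P_k=c_kR_k$ with $c_k>0$ and $\|R_k\|_I=1$, ordered so that $c_1$ is largest. Let $v_k=R_ke^{f_k}$. With $W$ denoting the Wronskian, define
$$
\Delta_S=W(v_k:k\in S)\exp\Big(-\sum_{k\in S}f_k\Big),\qquad\Delta_\emptyset=1 .
$$
Then $\Delta_S$ is a determinant with entries $(\mathrm d/\mathrm dt+f_k')^iR_k$, $i<K$. These involve derivatives of $f_k$, but not $e^{f_k}$. On $|t|\le r^2$, Bernstein's and Cauchy's inequalities bound the relevant derivatives of $R_k$ by $e^{2\Lambda+O(D)}$, and those of $f_k$ by $e^{o(D)}$. Hence
$$
|\Delta_S|_{r^2}\le e^{3K\Lambda}\qquad\text{for all }S. \tag{S1}
$$

We claim that there are constants $a_1\le\cdots\le a_K$, depending only on $K$, such that
$$
\|\Delta_S\|_I\ge e^{-a_{|S|}\Lambda}\qquad\text{for all nonempty }S. \tag{S2}
$$
For $|S|=1$, we have $\Delta_S=R_k$ and can take $a_1=3K$. For $|S|\ge2$, write $S=S_0\cup\{j,k\}$ with $j,k\notin S_0$ distinct, and put $g=\Delta_{S_0\cup\{j\}}$ and $h=\Delta_{S_0\cup\{k\}}$. Jacobi's identity for Wronskians is
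$$
W\{W(v_{S_0},v_j),W(v_{S_0},v_k)\}=W(v_{S_0})\,W(v_{S_0},v_j,v_k).
$$
After cancelling the exponentials, it reads
$$
gh\Big(f_k'-f_j'+\frac{h'}h-\frac{g'}g\Big)=\pm\Delta_{S_0}\Delta_S. \tag{S3}
$$
By (S1) and induction, (b) applies to both $g$ and $h$ with $a=a_{|S|-1}$. Choose a radius $s\in[r,2r]$ that works for both. At some point of that circle,
$$
|f_k'-f_j'|\ge c_0r^m=c_0D^3\ge2\Lambda^2+1 .
$$
At that point, (S3) gives $|\Delta_{S_0}\Delta_S|\ge|gh|\ge e^{-2C_1a\Lambda}$. By (S1), $|\Delta_S|_{2r}\ge e^{-(2C_1a+3K)\Lambda}$. In view of (a) and (S1), this rules out $\|\Delta_S\|_I\le e^{-b\Lambda}$ for $b=6C_1a+19K$. So (S2) holds with $a_{|S|}=b$.

*Conclusion.* Let $F=c_1^{-1}\sum_kP_ke^{f_k}$. Column operations give $W(F,v_2,\ldots,v_K)=W(v_1,\ldots,v_K)$. On $I$, the functions $e^{\pm f_k}$ are bounded, and derivatives of $v_k$ of order less than $K$ are at most $e^{O(D)}$. Cauchy's estimates for the derivatives of $F$ give
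$$
\|\Delta_{\{1,\ldots,K\}}\|_I\le e^{O(D)}|F|_2 .
$$
The three-circles argument in (a), now on $1\le|w|\le25$, gives $|F|_2^2\le\|F\|_I|F|_{25}\le e^{O(D)}\|F\|_I$. Combining these bounds with (S2),
$$
\|F\|_I\ge e^{-2a_K\Lambda-O(D)}\ge e^{-3a_K\Lambda}=D^{-9a_KD/m}.
$$
This proves the lemma with $A_K=9a_K$. ∎

**Proof of Lemma S2.** (i) Take a bounded kernel, supported on $Q_1$, that reproduces polynomials of degree less than $m$. The derivatives of $F$ of order $m$ are uniformly bounded on $Q_{T+1}$. Convolution at bandwidth $w\le1$ therefore gives
$$
\|F\|_{Q_T}\le C\big(w^{-d}\|F\|_{L^1(Q_{T+1})}+w^m\big).
$$
Optimizing over $w$ gives the exponent $m/(m+d)$, and $m$ is arbitrary.

(ii) Put $D=\lceil(\log N)^2\rceil$. The neighborhood contains a product of Bernstein ellipses, so the tensor Chebyshev series of $p$ converges geometrically. The bias of $\tilde p$ in $L^2$ is thus at most $Ce^{-cD}$. Also $\sum_j\psi_j(x)^2\le CD^{2d}$ on the cube, so $\tilde p$ is an average of independent terms of $L^2$ norm at most $CD^d$. It follows that $\mathbb E\|\tilde p-\mathbb E\tilde p\|_{L^2}\le CD^d/\sqrt N$. By the bounded differences inequality, the error exceeds $\tau_N$ with probability at most $\exp\{-c(\log N)^2\}$ for large $N$. ∎

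**Proof of Lemma S3.** Let $g_k=e^{f_k}/\int_{Q_1}e^{f_k}$. For $j\ne k$ and $x\sim G_k$, the variable $1\{x\in Q_1\}\log\{\check g_k(x)/\check g_j(x)\}$ is uniformly bounded. Its mean is at least $G_k(Q_1)\{\mathrm{KL}(g_k,g_j)-4\delta_0\}$. By compactness, both $G_k(Q_1)\ge\int_{Q_1}e^{f_k}$ and $\mathrm{KL}(g_k,g_j)$ are bounded away from zero. Take $\delta_0$ small, and apply Hoeffding's inequality and a union bound. ∎

## III Technical details for Section 3.2

Squared Hellinger distance $H^2$ is subadditive over independent observations. To show that the laws of the data merge, it therefore suffices to show
$$
n\max_kH^2(G_k,G_k^\delta)+N\,H^2(p_f,p_{f^\delta})\to0. \tag{S4}
$$

**Proof of Proposition 3.** Only $f_0$ and $f_1$ are perturbed.

(i) Let $f_1-f_0$ have degree at most $m$, with $m\ge1$. Define
$$
\chi_0(z)=(z_1-t_0)\exp\{-(z^{\mathrm T}z)^m\},\qquad\chi_1=-\chi_0e^{f_0-f_1},
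$$
where $t_0$ is chosen so that $\int_{\mathcal X}e^{f_0}\chi_0=0$. Both functions are bounded on $\mathbb R^d$ and are at most $C\exp(C|z|^{2m})$ in modulus on $\mathbb C^d$. Moreover, $e^{f_0}\chi_0+e^{f_1}\chi_1=0$.

Let $L_J$ be the Taylor polynomial of $\log(1+u)$ of degree $J$. For $k=0,1$, set
$$
f_k^\delta=f_k+L_J(\delta\chi_k)-c_k ,
$$
where $c_k$ keeps the class proportion unchanged. Then $c_k=O(\delta^{J+1})$ and, uniformly on $\mathbb R^d$,
$$
e^{f_k^\delta}=e^{f_k}\{1+\delta\chi_k+O(\delta^{J+1})\},\qquad p_{f^\delta}=p_f\{1+O(\delta^{J+1})\}.
$$
Choose $q>2m$ with $f\in\mathcal E_{q-1}^K$. For each fixed $J$, we have $f^\delta\in\mathcal E_q^K$ when $\delta$ is small. The left side of (S4) is $O(n\delta^2+N\delta^{2J+2})$, which tends to zero if $(2J+2)\epsilon\ge1$. The tilt changes by $\delta(\chi_1-\chi_0)+O(\delta^2)$, and $\chi_1-\chi_0=-\chi_0(1+e^{f_0-f_1})$ is not identically zero on $Q_1$.

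(ii) Take $\chi_0=(z_1-t_0)\exp(-2Mz^{\mathrm T}z-f_0)$, with $t_0$ and $\chi_1$ defined as in (i). On the tube, $\mathrm{Re}(z^{\mathrm T}z)\ge|z|^2-2a^2$, so both $\chi_0$ and $\chi_1$ are bounded there. For small $\delta$, the functions $f_k^\delta=f_k+\log(1+\delta\chi_k)$ belong to $\mathcal A(a,M)$. The mixture density and the class proportions are exactly unchanged. The left side of (S4) is $O(n\delta^2)$, and the tilt changes as in (i). ∎

## IV Technical details for Section 4

### IV.1 Proof of Proposition 4(i)

Fix $\gamma_2\in(\gamma_1,\gamma_0)$. We show that there are $T\ge2$ and $C$ such that, for $f,\bar f\in\mathcal L$ with $\gamma(\beta)\ge\gamma_0$,
$$
d_1(f,\bar f)\le C\eta^{\gamma_2},\qquad\eta=\|p_f-p_{\bar f}\|_{Q_T}. \tag{S5}
$$
We may assume that $\eta$ is small. By symmetry, we may also assume $|\beta|\ge|\bar\beta|$, where $(\bar\alpha,\bar\beta)$ are the coefficients of $\bar f$.

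Let $V$ be the set of real unit vectors with $\beta^{\mathrm T}v\ge(1-s)|\beta|$, and put $t_v=(\mathrm i\pi-\alpha)/(\beta^{\mathrm T}v)$. Choose $s\in(0,1/2)$, depending only on $\gamma_0$ and $\gamma_2$, so that $1-\mathrm{Im}\,t_v/a\ge(\gamma_0+\gamma_2)/2$ on $V$. The points $t_v$ are uniformly bounded, and $p_f(t_vv)=0$.

Consider $F(t)=(p_f-p_{\bar f})(tv)$ on the rectangle $|\mathrm{Re}\,t|\le T$, $0\le\mathrm{Im}\,t<a$. There $|F|\le C_T$ for some $C_T\ge1$, and $|F|\le\eta$ on the bottom side. The harmonic function
$$
u(t)=1-\frac{\mathrm{Im}\,t}a-\frac{\mathrm{Re}(t^2)+a^2}{T^2}
$$
is at most 1 on the bottom side and at most 0 on the other three sides. The maximum principle gives $|F(t)|\le C_T(\eta/C_T)^{u(t)}$. Fix $T$ so large that $u(t_v)\ge\gamma_2$ on $V$. Then $|p_{\bar f}(t_vv)|\le C\eta^{\gamma_2}$.

Since $|e^{\bar f_0(t_vv)}|\ge c$, it follows that
$$
\big|1+\exp(\bar\alpha-\alpha\lambda_v+\mathrm i\pi\lambda_v)\big|\le C\eta^{\gamma_2},\qquad\lambda_v=\frac{\bar\beta^{\mathrm T}v}{\beta^{\mathrm T}v}.
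$$
The exponent is therefore within $C\eta^{\gamma_2}$ of an odd multiple of $\mathrm i\pi$. Because $|\lambda_v|<2$, we get $\lambda_v=\pm1+O(\eta^{\gamma_2})$ and $\bar\alpha=\pm\alpha+O(\eta^{\gamma_2})$. The sign is constant on the connected set $V$. This set contains a basis whose condition number depends only on $s$ and $d$. Hence $(\bar\alpha,\bar\beta)=\pm(\alpha,\beta)+O(\eta^{\gamma_2})$. The minus sign corresponds to exchanging the two classes. Since $e^{f_0}=p_f/(1+e^{\alpha+x^{\mathrm T}\beta})$, and likewise for $\bar f$, (S5) follows.

Now run Steps 1–3 with $Q_{T+1}$ in place of $Q_3$, searching over $\mathcal L$ in Step 2. Lemma S2 and (S5) give $d_1(f,\check f)\le C\tau_N^{\theta\gamma_2}$ with probability at least $1-C/N$. Choose $\theta<1$ with $\theta\gamma_2>\gamma_1$. The true pairs form a relatively compact set on $Q_1$, with $|\beta|$ bounded below, so Lemma S3 applies. Take $(\hat\alpha,\hat\beta)$ to be the coefficients of $\hat f_1-\hat f_0$. ∎

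### IV.2 Proof of Proposition 4(ii)

Write $B=|\beta|$ and $t=x^{\mathrm T}\beta/B$, and let $\sigma$ be the logistic function. Choose $0<b<\min(a,\pi/B)$ with $1-b/a<\gamma_1$. By the implicit function theorem, there is $\delta'=O(\delta)$ such that $\int\sigma\{\alpha+\delta'+(B+\delta)t\}\,p_f=\rho_{u,1}$. Define
$$
\psi(t)=\log(1+e^{\alpha+Bt})-\log(1+e^{\alpha+\delta'+(B+\delta)t}),
$$
$$
\bar f_0=f_0+\psi(t),\qquad\bar f_1=f_1+\psi(t)+\delta'+\delta t .
$$
The pair $\bar f$ has the same mixture density and class proportions as $f$. Its log-odds differ from those of $f$ by $\delta'+\delta t$. The functions $\sqrt\sigma$ and $\sqrt{1-\sigma}$ are Lipschitz and $t$ has a finite second moment, so the two joint laws of $(x,y)$ have $H^2=O(\delta^2)$. The same then holds for each class distribution.

The function $\psi$ may have singularities in the strip $|\mathrm{Im}\,t|<a$, so we remove its high frequencies. For small $\delta$, $\psi''$ is holomorphic on $|\mathrm{Im}\,t|\le b$, and $|\psi''(t)|\le C\delta e^{-B|\mathrm{Re}\,t|/2}$ there. By shifting the contour, its Fourier transform satisfies $|\Psi(\xi)|\le C\delta e^{-b|\xi|}$. Put $\omega=\log(1/\delta)/(a\gamma_1)$ and
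$$
\zeta(t)=-\frac1{2\pi}\int_{|\xi|>\omega}\Psi(\xi)\,\xi^{-2}e^{\mathrm i\xi t}\,\mathrm d\xi,\qquad w=\psi-\zeta .
$$
On the real line, $\zeta$ is real and
$$
|\zeta|+|\zeta'|\le C\delta e^{-b\omega}\le C\delta^{1/\gamma_1}.
$$
The function $w''(t)=(2\pi)^{-1}\int_{|\xi|\le\omega}\Psi(\xi)e^{\mathrm i\xi t}\,\mathrm d\xi$ is entire. On $|\mathrm{Im}\,t|<a$,
$$
|w''|\le C\delta e^{(a-b)\omega}=C\delta^{1-(1-b/a)/\gamma_1}\to0 .
$$
Also $w(0)$ and $w'(0)$ are $O(\delta)$. Hence $|w(t)|\le o(1)(1+|t|^2)$ on that strip.

Set $f_k^\delta=\bar f_k-\zeta(t)-c_k$, where $c_k=O(\delta^{1/\gamma_1})$ restores the class proportions. Then $f^\delta\in\mathcal M(a,M)$ for small $\delta$, and its slope is $(1+\delta/B)\beta$. Its tilt therefore differs from that of $f$ by at least $\delta$ somewhere on $Q_1$. Finally, $p_{f^\delta}=p_f\{1+O(\delta^{1/\gamma_1})\}$ uniformly on $\mathbb R^d$. The left side of (S4) is thus $O(n\delta^2+N\delta^{2/\gamma_1})$, which tends to zero. ∎
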